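# Limits of Decomposition for Temporal Sequences of Topological Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider qualitative temporal sequences over $\mathrm{RCC}_8$, read either at neighboring instants or on a partition of time. For the second reading, Cohen-Solal found large tractable fragments. We prove two lower bounds, valid for both readings, that limit how far this result can be improved.

The first concerns memory. Deciding satisfiability in one chronological pass over $m$ instants and $n$ regions requires $\Omega(mn^2)$ bits, which is the size of the whole input. This holds for randomized algorithms, with only basic relations and the universal relation, for large $n$ and all $m$ between $C\log n$ and $2^{cn^2}$, where $c,C>0$ are constants. We also give a bound for deterministic algorithms making several passes.

The second concerns the constraint graph. Once a single disjunctive relation is added, satisfiability is NP-complete for sequences of a fixed length whose constraint graph is a tree. Both bounds hold for weak satisfiability and for regions of $\mathbb R^d$ moving continuously in the dual-Hausdorff distance.

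## 1 Introduction

A robot or a monitoring system often knows its environment only through qualitative facts, such as the inclusion of one region in another. The calculus $\mathrm{RCC}_8$ [19] expresses such facts at one time. A *temporal sequence* lists them at successive times and requires the regions to change continuously [5, 21].

Continuity can make reasoning hard: temporal sequences over the point algebra are already NP-complete [21]. Cohen-Solal [3] showed that topological sequences nevertheless have large tractable fragments, containing all the basic relations, when time is partitioned into instants and intervals. The decision procedure is the algebraic closure, which stores the entire sequence and works on all pairs of regions.

Two improvements suggest themselves. Since only consecutive times interact, one could hope to replace the past by a short summary. Since static networks are tractable when their treewidth is bounded [2, 7, 13], one could hope to allow all relations when the constraint graph is close to a tree.

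We show that both fail. The past cannot be compressed by more than a constant factor, for lengths ranging from logarithmic to exponential in the number of regions. This is true with basic and universal relations alone, so passing to a smaller Cartesian subalgebra does not help. Moreover, with one disjunctive relation, satisfiability is NP-complete on trees for sequences of $301$ instants. Both results come from one construction, in which constraints on small groups of regions force unconstrained pairs to remember their relation. Neither assumes that the formalism is complete.

Section 2 gives related work and definitions. Section 3 contains the common construction. Section 4 proves the memory bounds, and Section 5 the hardness on trees.

## 2 Background

### 2.1 Related Work

The closest work is [3]. On a partition of time, it proves tractability when the instants use Renz's class $\mathcal H_8$ and each interval uses $\mathcal H_8$, $\mathcal Q_8$ or $\mathcal C_8$ [20]. The theorem assumes a complete formalism; without that assumption, its proof decides weak satisfiability. At neighboring instants, [3] shows that the algebraic closure decides no Cartesian subalgebra of length at least $4$. That counterexample uses the fact that reversing an inclusion forces a passage through equality, and we use this fact too.

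Regions of constant size admit further tractable fragments [4, 5], and [6] develops the general algebraic framework. Earlier hardness results concern points [21] or uncertain temporal information [11]. We know of no earlier lower bound for topological sequences on memory or on tree-shaped networks.

Static $\mathrm{RCC}_8$ has the *patchwork property*: two satisfiable scenarios that agree on their common variables have a satisfiable union [17]. As a consequence, it is fixed-parameter tractable in the treewidth [7]. Incremental and stream reasoning with qualitative relations are studied in [9, 15]. Hardness at constant treewidth is known for several problems on temporal graphs [10].

Section 4 borrows three classical ideas. These are the one-way communication bound for the index problem [1, 14], pointer chasing [18] as applied to streams [12], and the splitting of an address in the manner of Lupanov's circuit synthesis [16]. Our contribution there is to express such computations with basic topological relations, at a rate of $\Omega(n^2)$ bits per instant.

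### 2.2 Regions and Their Evolution

We fix $d\ge1$. A *region* is a non-empty, compact, regular closed subset of $\mathbb R^d$. The basic relations are DC (disconnected), EC (externally connected), PO (partial overlap), EQ (equal), TPP (tangential proper part), NTPP (contained in the interior), and the converses $\overline{\mathrm{TPP}}$ and $\overline{\mathrm{NTPP}}$. A relation is a union of basic relations. The union of all eight is the *universal relation*.

Continuity refers to the dual-Hausdorff distance [8]. This is the larger of the Hausdorff distance between two regions and the Hausdorff distance between the closures of their complements.

The possible changes are described by *dominance*. EC dominates DC and PO; TPP dominates PO and NTPP; EQ dominates PO, TPP and NTPP; and likewise for the converses. Two relations are *neighbors* if one dominates the other.

### 2.3 Topological Temporal Sequences

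A *network* has $n$ variables and instants $1,\dots,m$. It is a list of *slices*, each assigning a relation to every pair of variables. It is *satisfiable* if continuously evolving regions satisfy it. There are two formalisms [3].

- In $\mathrm{TRCC}_8^{\mathrm n}$, there is one slice per instant. Between consecutive instants, every pair changes its basic relation at most once.
- In $\mathrm{TRCC}_8^{\mathrm d}$, there is also a slice for the open interval following each instant. Every pair keeps a single basic relation throughout each interval.

A network is *weakly satisfiable* if each slice can be refined to a satisfiable scenario (one basic relation per pair) so that consecutive scenarios are compatible. In $\mathrm{TRCC}_8^{\mathrm n}$, this means that successive relations of a pair are equal or neighbors. In $\mathrm{TRCC}_8^{\mathrm d}$, it means that the relation at an instant equals or dominates those on the adjacent intervals. For the dual-Hausdorff distance, satisfiability implies weak satisfiability ([8]; [3, Remarks 1 and 3]).

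The *constraint graph* joins two variables if their relation is not universal in some slice.

**Example 1.** Require $z\ \mathrm{NTPP}\ x$ and $z\ \mathrm{EC}\ y$ at instant $1$, and $z\ \mathrm{EQ}\ x$ and $z\ \mathrm{DC}\ y$ at instant $2$. The constraint graph is a path, and each of its two edges is satisfiable. However, $x$ and $y$ overlap at instant $1$ and are disconnected at instant $2$, which neither formalism allows. Unconstrained pairs therefore matter.

**Definition 1.** A network is *plain* if its intervals, if any, are unconstrained and its instants use only NTPP, $\overline{\mathrm{NTPP}}$, PO and the universal relation. It is *extended* if its instants may also use $\mathrm{NTPP}\cup\overline{\mathrm{NTPP}}$.

Such a network can be read in either formalism. A *Cartesian subalgebra* prescribes, for each slice, a set of relations that contains the basic ones and is closed under intersection, converse and composition. Since $\mathrm{DC}\circ\mathrm{DC}$ is universal, plain networks are over every Cartesian subalgebra.

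## 3 Storing Information in Topological Sequences

We first replace moving regions by sequences of orders. We then make a chosen part of an order persist while the rest changes.

### 3.1 Traces

**Definition 2.** A *trace* of an extended network gives two binary relations $\le_t$ and $\ll_t$ on the variables for each instant $t$. It satisfies the constraints when NTPP is read as $\ll_t$ and PO as incomparability for $\le_t$. Moreover:

- **(C1)** $\le_t$ is a preorder, $\ll_t$ is irreflexive and contained in $\le_t$, and $x\le_t y\ll_t z\le_t w$ implies $x\ll_t w$.
- **(C2)** $x\ll_t y$ implies $x\le_{t'}y$ whenever $|t-t'|=1$.

The trace is *smooth* if in addition:

- **(C3)** $x\le_t y$ and $y\le_{t+1}x$ together imply $y\le_t x$ or $x\le_{t+1}y$.

**Lemma 1.** *For an extended network, satisfiability and weak satisfiability coincide. In $\mathrm{TRCC}_8^{\mathrm d}$, they are equivalent to the existence of a trace. In $\mathrm{TRCC}_8^{\mathrm n}$, they are equivalent to the existence of a smooth trace.*

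*Proof.* Suppose that the network is weakly satisfiable. Let $\le_t$ be inclusion and $\ll_t$ be NTPP in the scenario at $t$. Then (C1) holds. In both formalisms, NTPP at an instant allows only TPP, NTPP or EQ at the adjacent instants, which gives (C2). Proper inclusions in opposite directions are not neighbors, which gives (C3) in $\mathrm{TRCC}_8^{\mathrm n}$.

It remains to turn a trace into a motion. Fix an instant and omit it from the notation. Let $r(z)=|\{w: w\ll z\}|$, so that $r(z)\le n-1$. For each variable $x$, put
$$
g_x(z)=\begin{cases} r(z)&\text{if } x\not\le z,\\ n&\text{if } x\le z\text{ and not } x\ll z,\\ n+1+r(z)&\text{if } x\ll z.\end{cases}
$$
By (C1), $z\le z'$ implies $g_x(z)\le g_x(z')$. If $z\ll z'$, the inequality is strict, because $r(z)<r(z')$ and $z,z'$ cannot both fall in the middle case. Also, $g_x(z)-g_x(x)$ is negative, zero and positive in the three respective cases.

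Choose centers $c_x\in\mathbb R^d$ at mutual distance at least $10n$. Represent $z$ by the union over all $x$ of the closed balls with center $c_x$ and radius $1+g_x(z)$. Any two of these regions overlap, inclusion is exactly $\le$, and NTPP is exactly $\ll$. Interpolate the radii linearly between instants, and keep them fixed after the last one. This motion is continuous.

Consider two variables $x,y$ during $]t,t+1[$.

- If $x\le y$ at both ends, then $x\subseteq y$ throughout.
- If $x\not\le y$ at one end, then by (C2) $x\ll y$ fails at the other. Hence $g_x(y)<g_x(x)$ throughout, and $x\subseteq y$ never holds.
- If $x\ll y$ at one end, then $x\le y$ at the other, so $x\ \mathrm{NTPP}\ y$ throughout.
- If $x\ll y$ at neither end, then $g_x(y)\le g_x(x)$ throughout, and $x\ \mathrm{NTPP}\ y$ never holds.

The basic relation is therefore constant on the interval, as $\mathrm{TRCC}_8^{\mathrm d}$ requires.

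Suppose now that the trace is smooth. If one end has PO, so does the interval. If one end has EQ, the interval has the relation of the other end. Otherwise both ends are proper inclusions, in the same direction by (C3), and the inclusion on the interval is non-tangential exactly when it is so at some end. In all cases the interval shares its relation with one end, as $\mathrm{TRCC}_8^{\mathrm n}$ requires. ∎

### 3.2 Cut Systems

**Definition 3.** A *system* has a finite set $V$ of nodes and stages $1,\dots,L$. At each stage, a pair of distinct nodes is unconstrained, or is an *arc* $u\to v$, a *forbidden pair* or a *choice pair*. The *gap* between stages $i$ and $i+1$ carries a *filter* $\Phi_i\subseteq V^2$.

A *solution* is a sequence of strict partial orders $<_1,\dots,<_L$ on $V$ such that:

- at stage $i$, each arc $u\to v$ satisfies $u<_iv$, forbidden pairs are incomparable, and choice pairs are comparable;
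- $<_i$ and $<_{i+1}$ contain the same pairs of $\Phi_i$.

The *graph* of the system consists of the pairs constrained at some stage. Filters do not contribute to it. In a *cut system*, each filter is the set $(A\times B)\cup(B\times A)$ of pairs *crossing* some partition $(A,B)$ of $V$.

We need some notation for a strict order $<$ and a cut $(A,B)$. An *ideal* of $<$ is a subset of $<$ that is closed under composition with $<$ on either side. An ideal is itself a strict order.

Let $K_A$ be the set of pairs $u<w$ such that $u$, $w$ or some node between them lies in $A$. Define $K_B$ likewise, and put $K=K_A\cap K_B$. All three are ideals. A pair of $<$ outside $K_A$ has both nodes in $B$, and symmetrically. Finally, a pair $u<w$ lies in $K$ exactly when it crosses the cut or some node between $u$ and $w$ is on the other side. Thus $K$ is the transitive closure of the crossing pairs of $<$.

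**Lemma 2.** *From a cut system with $L$ stages, one can build in polynomial time an extended network with $3|V|$ variables and $5L-4$ instants. In either formalism, the network is satisfiable if and only if the system has a solution. It is plain if there is no choice pair. Its constraint graph is the graph of the system with two leaves attached to each node.*

*Proof.* Each node $u$ has three variables $u^{-1},u^0,u^1$. Stage $i$ is placed at instant $5i-4$. At that instant, we impose between $u^0$ and $v^0$ the relation NTPP for an arc $u\to v$, PO for a forbidden pair, and $\mathrm{NTPP}\cup\overline{\mathrm{NTPP}}$ for a choice pair.

Each node has a *sign* $\sigma_t(u)\in\{-1,0,1\}$ at each instant. All signs are $1$ at the stages. For a gap with cut $(A,B)$ starting at instant $\tau$, the signs are given by Table 1. When $u$ has sign $\sigma\neq0$, we impose $u^{-\sigma}\ \mathrm{NTPP}\ u^0$ and $u^0\ \mathrm{NTPP}\ u^{\sigma}$. There are no other constraints.

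| $t$ | $\tau$ | $\tau+1$ | $\tau+2$ | $\tau+3$ | $\tau+4$ | $\tau+5$ |
|---|---|---|---|---|---|---|
| sign on $A$ | $1$ | $1$ | $0$ | $-1$ | $0$ | $1$ |
| sign on $B$ | $1$ | $0$ | $-1$ | $0$ | $1$ | $1$ |
| $W_t$ | $<$ | $<$ | $K_A$ | $K'_B$ | $<'$ | $<'$ |
| $Z_t$ | $<$ | $K_A$ | $K$ | $K$ | $K'_B$ | $<'$ |

**Table 1.** The signs during a gap, and the orders used to cross it.

By Lemma 1, it suffices to derive a solution from any trace, and a smooth trace from any solution.

*From a trace to a solution.* Put $u<_iv$ if $u^0\ll_{5i-4}v^0$. These orders satisfy the constraints of the stages, so only the filters need checking.

Each sign $0$ lies between a sign $1$ and a sign $-1$. By (C2), the three variables of a node with sign $0$ at $t$ are therefore equivalent for $\le_t$.

Let $u,v$ be on opposite sides of the cut, and let $\tau+1\le t\le\tau+3$. We claim that
$$u^0\le_t v^0\ \Longrightarrow\ u^\alpha\le_{t+1}v^\beta\ \text{ for all }\alpha,\beta.$$
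Exactly one of the two nodes has sign $0$ at $t$. The other has a sign $\sigma\ne0$ at $t$ and sign $0$ at $t+1$. If $v$ has sign $0$ at $t$, then $u^{-\sigma}\ll_t v^\beta$ for all $\beta$. If $u$ has sign $0$ at $t$, then $u^\alpha\ll_t v^\sigma$ for all $\alpha$. In both cases, the claim follows from (C2) and the equivalences at $t+1$.

Suppose that $u^0\ll_\tau v^0$. By (C2) and three uses of the claim, $u^\alpha\le_{\tau+4}v^\beta$ for all $\alpha,\beta$.

- If $v\in B$, then $u^1\le v^{-1}\ll v^0$ at $\tau+4$, so $u^0\ll u^1\le v^0$ at $\tau+5$.
- If $u\in B$, then $u^0\ll u^1\le v^{-1}$ at $\tau+4$, so $u^0\le v^{-1}\ll v^0$ at $\tau+5$.

Thus $u^0\ll_{\tau+5}v^0$. Reversing time exchanges the two rows of signs, so the converse implication also holds.

*From a solution to a smooth trace.* Let $<$ and $<'$ be the orders at the two ends of a gap, with ideals $K_A,K_B,K$ and $K'_A,K'_B,K'$. The two orders have the same crossing pairs, so $K=K'$. Define the strict orders $W_t$ and $Z_t$ by Table 1. They have three properties.

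- (a) $Z_t$ is an ideal of $W_t$, and both nodes of any pair in $W_t\setminus Z_t$ have sign $0$ at $t$.
- (b) $Z_t\subseteq W_{t'}$ whenever $|t-t'|=1$.
- (c) No pair of $W_t$ has its reverse in $W_{t+1}$.

Properties (a) and (b) are read from the table. Property (c) needs an argument only for $t=\tau+2$, since otherwise both orders are contained in $<$ or both in $<'$. Suppose that $(u,v)\in K_A$ and $(v,u)\in K'_B$. Neither pair is in $K$, because $K$ is contained in both $<$ and $<'$. Hence $u,v\in A$ and $u,v\in B$, a contradiction.

For $u\ne v$, put $u^\alpha\le_t v^\beta$ if $(u,v)\in W_t$, and $u^\alpha\ll_t v^\beta$ if $(u,v)\in Z_t$. Within a node of sign $\sigma$, put $u^\alpha\le_t u^\beta$ if $\sigma\alpha\le\sigma\beta$, and $u^\alpha\ll_t u^\beta$ if $\sigma\alpha<\sigma\beta$. All constraints are satisfied.

Condition (C1) follows from (a). In particular, if a pair of $W_t$ is composed with $\ll_t$ inside one of its nodes, that node has a non-zero sign, so the pair is in $Z_t$. Between distinct nodes, (C2) and (C3) follow from (b) and (c). Within a node, they hold because the signs $1$ and $-1$ are never consecutive. ∎

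**Example 2.** Take two nodes $u,v$ separated by every cut. Put the arc $u\to v$ at the first stage and forbid $\{u,v\}$ at the last. This gives arbitrarily long unsatisfiable plain networks on six variables. Each becomes satisfiable when its first or last instant is deleted. Checking windows of bounded length therefore cannot decide satisfiability.

### 3.3 Register Systems

A single cut transmits more pairs than we want. We now combine cuts to obtain finer filters.

**Definition 4.** In a *$k$-register system*, $V$ is partitioned into *sources* $S$ and *sinks* $T$. Each filter is a union of $k$ *registers* $S_r\times T_r$, where the sets $S_r\subseteq S$ and $T_r\subseteq T$ are pairwise disjoint. These sets may be empty and may vary from gap to gap. A solution is *$h$-tame* if:

- in each of its orders, every chain alternating between sources and sinks has at most $h$ nodes;
- for each register $S_r\times T_r$ of a gap, neither adjacent order has a pair in $T_r\times S_r$.

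**Lemma 3.** *Let $h\ge2$. Each gap of a $k$-register system can be replaced by $2+(h-1)2^{k+1}$ cuts, separated by unconstrained stages and depending only on $h$, $(S,T)$ and the registers of the gap, so that the following holds. If the resulting cut system has a solution, so does the register system. If the register system has an $h$-tame solution, the cut system has a solution.*

*Proof.* Fix a gap with filter $\Phi$. Consider the $2^k$ cuts in which $A$ consists of one of $S_r,T_r$ for each $r$, together with all nodes outside the registers. Call a list of these cuts a *round*. Replace the gap by the cut $(S,T)$ and $h-1$ rounds, followed by the same sequence reversed. Every pair of $\Phi$ crosses all these cuts, which proves the first implication.

For the second, let $<$ and $<'$ be the orders adjacent to the gap in an $h$-tame solution. Let $Q$ be their common intersection with $\Phi$. Starting from $<$, go through the first half of the cuts, each time replacing the current order by its ideal $K$. Each step respects its cut, only removes pairs, and keeps $Q$. We show that the final order is $Q$. The same process applied backwards from $<'$ then also ends at $Q$, and the two halves fit together.

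Let $P$ be the order obtained after the cut $(S,T)$. Every chain of $P$ extends to an alternating chain of $<$, so it has at most $h$ nodes. For $(u,w)\in P$, let $\ell(u,w)\in\{1,\dots,h-1\}$ be the number of steps of a longest chain of $P$ from $u$ to $w$. We prove by induction on $j$ that, after $j$ rounds, every remaining pair with $\ell\le j$ is in $Q$. For $j=0$ there is nothing to prove.

Suppose that $(u,w)\notin Q$ remains after round $j$, with $\ell(u,w)\le j$. This pair is in no $S_r\times T_r$, and by tameness in no $T_r\times S_r$. Hence some cut of round $j$ puts $u$ and $w$ on the same side. Since the pair survives this cut, the order just before it contains $(u,v)$ and $(v,w)$ for some $v$. Both pairs have $\ell<j$, so both are in $Q$. Then $v$ is both a sink and a source, which is impossible. ∎

## 4 Memory Needed to Decide Satisfiability

### 4.1 Formalization

**Definition 5.** Fix $n$ and $m$. A *scanner* with $p$ passes and $s$ bits reads the slices of a network $p$ times. Each pass is chronological or reverse chronological, at the scanner's choice. After each slice it retains only $s$ bits, and its answer is determined by its final memory. It knows the index of the current slice and pass, and its computation is unrestricted.

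We build hard inputs from Boolean matrices. A *program* of dimension $q$ is a list of *lines* whose unknowns are Boolean $q\times q$ matrices. A line is a *rule*
$$X_0\ \ge\ M_0X_1M_1\cdots X_jM_j\qquad(j\ge0)$$
with distinct unknowns $X_0,\dots,X_j$, or a *test* $X\wedge D=0$. The matrices $M_a$ and $D$ are constants. Products are Boolean, while $\ge$ and $\wedge$ are entrywise. Rules are monotone, so a program is solvable exactly when the least solution of its rules passes its tests.

An unknown is *live* from its first line to its last, inclusive. The *width* is the largest number of unknowns live at one line. The *skeleton* records which unknowns occur in each line.

### 4.2 Lower Bounds

We begin by translating programs into networks.

**Lemma 4.** *Fix $k$. A program with $L$ lines, dimension $q$ and width at most $k$ translates into a plain network with $6kq$ variables and $O(L)$ instants. In either formalism, the network is satisfiable if and only if the program is solvable.*

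*The lines are assigned, in order, to distinct instants determined by the skeleton. The slice of such an instant depends only on its line and the skeleton. All other slices depend only on the skeleton.*

*Proof.* Take $k$ *banks*, each with $q$ sources and $q$ sinks. Lifetimes are intervals, so we can assign to each unknown $X$ a bank $(S_X,T_X)$, with distinct banks for unknowns live at the same line. We identify a $q\times q$ matrix with a set of arcs between two sets of $q$ nodes.

Create one stage per line. The registers of a gap are the banks of the unknowns live on both sides of it. A rule with $j\ge1$ puts:

- the arcs $M_0$ from $S_{X_0}$ to $S_{X_1}$;
- the arcs $M_a$ from $T_{X_a}$ to $S_{X_{a+1}}$, for $0<a<j$;
- the arcs $M_j$ from $T_{X_j}$ to $T_{X_0}$.

A rule with $j=0$ puts the arcs $M_0$ from $S_{X_0}$ to $T_{X_0}$. A test forbids the pairs $D$ of $S_X\times T_X$.

In a solution of this register system, the restriction of the order to $S_X\times T_X$ is constant while $X$ is live. Take it as the value of $X$. The rules then hold by transitivity, and the tests hold because of the forbidden pairs.

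Conversely, take a solution of the program. At each stage, add the value of every live unknown $X$ as arcs from $S_X$ to $T_X$, and take the transitive closure. For a test, the order consists only of these added arcs, so the forbidden pairs are incomparable. For a rule, all arcs go forward in the list
$$S_{X_0},\ S_{X_1},\ T_{X_1},\ \dots,\ S_{X_j},\ T_{X_j},\ T_{X_0},$$
continued by the sources and then the sinks of each remaining bank. In both cases we obtain a strict order whose chains have at most $2k$ nodes, and which has no pair from a sink to a source of the same bank.

A path from the sources to the sinks of one bank is either a single added arc, or witnesses an entry of the right-hand side of the rule. In the second case that entry is already in $X_0$. The order therefore restricts to $X$ on the bank of each live unknown $X$, and we have a $2k$-tame solution. Lemmas 3 and 2 give the network, and its slices have the stated dependence by construction. ∎

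We next store a table with $\Omega(q^2)$ bits per line. Let $q=2^\kappa\ge2$ and $2\kappa\le\lambda\le q^2/2$. Write $e_{ab}$ for the matrix with a single $1$, in position $(a,b)$. Choose distinct positions $\operatorname{cell}(l,\beta)$ for $1\le l\le\lambda$ and $\beta\in\{0,1\}$. For $z\in\{0,1\}^\lambda$, let $\langle z\rangle$ be the matrix whose ones are at the positions $\operatorname{cell}(l,z_l)$.

**Lemma 5.** *For each $f:\{0,1\}^\lambda\to\{0,1\}^\lambda$, there is a list $\mathrm{Tab}_f(X,Y)$ of at most $6\lambda2^\lambda/q^2$ rules, none with $X$ on the left, such that $X=\langle z\rangle$ gives $Y$ the least value $\langle f(z)\rangle$. Its skeleton does not depend on $f$, and at most four unknowns other than $X,Y$ are live at once.*

*Proof.* Identify the $q$ row and column indices with $\{0,1\}^\kappa$. Put $\rho=\lambda-2\kappa$, and write $z=(i,j,w^*)$ with $i,j\in\{0,1\}^\kappa$ and $w^*\in\{0,1\}^\rho$.

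For $(a,b)=\operatorname{cell}(l,\beta)$, abbreviate $e_{1a}Xe_{b1}$ by $X\{l,\beta\}$. When $X=\langle z\rangle$, this matrix is $e_{11}$ if $z_l=\beta$, and $0$ otherwise. Let $\Delta_{l,\beta}$ be the diagonal matrix selecting the indices whose bit $l$ is $\beta$.

The list starts with the following rules, for $l=1,\dots,\kappa$ and both values of $\beta$:
$$I_0\ge\textstyle\bigvee_a e_{1a},\qquad I_l\ge X\{l,\beta\}\,I_{l-1}\,\Delta_{l,\beta},$$
and then
$$J_0\ge\textstyle\bigvee_a e_{a1},\qquad J_l\ge \Delta_{l,\beta}\,J_{l-1}\,X\{\kappa+l,\beta\}.$$
The least values are $I_\kappa=e_{1i}$ and $J_\kappa=e_{j1}$.

Next comes one block for each $w\in\{0,1\}^\rho$. It starts with
$$F_{w,0}\ge e_{11},\qquad F_{w,l}\ge F_{w,l-1}\,X\{2\kappa+l,w_l\}\quad(1\le l\le\rho).$$
The least value of $F_{w,\rho}$ is $e_{11}$ if $w=w^*$, and $0$ otherwise. The block ends with one rule for each of the $2\lambda$ positions $(a,b)=\operatorname{cell}(l,\beta)$:
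$$Y\ \ge\ e_{a1}\,F_{w,\rho}\,I_\kappa\,D_{w,l,\beta}\,J_\kappa\,e_{1b}.$$
Here entry $(i',j')$ of $D_{w,l,\beta}$ is $1$ exactly when $f(i',j',w)_l=\beta$. The right-hand side evaluates to $e_{ab}$ if $w=w^*$ and $f(z)_l=\beta$, and to $0$ otherwise. Hence the least value of $Y$ is $\langle f(z)\rangle$.

There are $4\kappa+2+2^\rho(\rho+1+2\lambda)\le6\lambda2^\rho$ rules. At most three auxiliary unknowns are live at once before the blocks. Within a block, the live ones are $I_\kappa$, $J_\kappa$ and at most two of the $F_{w,l}$. ∎

We use the following result on the *index problem* [1, 14]. One player holds $N$ bits and sends a single message to a second player, who holds an index and must output the corresponding bit. With error probability at most $1/3$ on every input, the message needs $\Omega(N)$ bits.

**Theorem 1.** *There are constants $c,C>0$ such that the following holds for $n\ge C$ and $Cp\log n\le m\le2^{cn^2}$. Consider a scanner with $p$ passes and $s$ bits that decides the satisfiability, or the weak satisfiability, of plain networks with $n$ variables and $m$ instants, in $\mathrm{TRCC}_8^{\mathrm n}$ or in $\mathrm{TRCC}_8^{\mathrm d}$.*

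1. *If it makes one chronological pass, then $s\ge c\,mn^2$, even if it is randomized with error probability at most $1/3$.*
2. *If it is deterministic, then $s\ge c\,mn^2/\big(p^2\log(mn)\big)$.*

*Proof.* Let $q=2^\kappa$ be the largest power of two with $42q\le n$. Our programs have width at most $7$. They consist of $L$ tables, each with its own auxiliary unknowns, and two further lines. We take $L=1$ in the first part and $L=2p+2$ in the second.

By Lemmas 4 and 5, their networks have at most $C_0L\lambda2^\lambda/q^2$ instants, for an absolute constant $C_0\ge1$. Take the largest $\lambda\ge2\kappa$ for which this quantity is at most $m$. It exists when $C$ is large enough. Increasing $\lambda$ by one multiplies the quantity by at most $3$, so
$$\lambda2^\lambda\ \ge\ \frac{mq^2}{3C_0L}\qquad\text{and}\qquad\lambda\le\log_2(mq^2).\tag{1}$$
In particular, $\lambda\le q^2/2$ when $c$ is small and $C$ is large. We reach exactly $n$ variables and $m$ instants by adding unconstrained ones. This does not affect satisfiability, since a new variable can copy an old one and the regions can stop moving.

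*First part.* Consider $\mathrm{Tab}_f(X,Y)$, followed by the rule $X\ge\langle z\rangle$ and the test $Y\wedge e_{\operatorname{cell}(l,1)}=0$. This program is solvable exactly when $f(z)_l=0$. By Lemma 4, its network consists of a prefix depending only on $f$ and a suffix depending only on $(z,l)$. The memory after the prefix is thus a message solving the index problem on $\lambda2^\lambda$ bits. By (1), $s=\Omega(mn^2)$.

*Second part.* Start with the rule $X_0\ge\langle0^\lambda\rangle$. List the tables $\mathrm{Tab}_{f_r}(X_{r-1},X_r)$ in the order
$$r=2,\,1,\,4,\,3,\,\dots,\,L,\,L-1,$$
and end with the test $X_L\wedge e_{\operatorname{cell}(1,1)}=0$. During tables $2a$ and $2a-1$, only $X_{2a-2},X_{2a-1},X_{2a}$ can be live among the $X_r$, so the width is at most $7$. The program is solvable exactly when the first bit of $f_L\circ\dots\circ f_1(0^\lambda)$ is $0$. Each $f_r$ affects only its own *segment* of consecutive slices.

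Suppose that $ps\le2^{\lambda-1}$. Call $z$ *free* for a set $\mathcal F$ of functions if $f(z)$ takes more than $2^{\lambda-1}$ values as $f$ ranges over $\mathcal F$. If $b$ points are not free, then $\mathcal F$ has density at most $2^{-b}$ among all functions. A set of density at least $2^{-ps}$ therefore has at most $2^{\lambda-1}$ points that are not free.

We follow the scanner while maintaining non-empty sets $\mathcal F_1,\dots,\mathcal F_L$ and an index $r$ such that:

- all inputs in $\mathcal F_1\times\dots\times\mathcal F_L$ have produced the same memory at every segment boundary so far;
- $\mathcal F_i=\{f_i\}$ for $i<r$, and $\mathcal F_i$ has density at least $2^{-ps}$ for $i\ge r$;
- the point $z=f_{r-1}\circ\dots\circ f_1(0^\lambda)$ is free for $\mathcal F_r$.

Initially $r=1$ and each set contains all functions. If $r<L$, some $f_r\in\mathcal F_r$ sends $z$ to a point that is free for $\mathcal F_{r+1}$. To *advance* is to replace $\mathcal F_r$ by $\{f_r\}$ for such a function and to increase $r$ by one.

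When the scanner enters segment $i$, we act as follows.

- If $i<r$, we do nothing.
- If $i=r$, we advance.
- If $i>r$, we keep in $\mathcal F_i$ the functions giving the most frequent memory on leaving the segment.

The last action divides a density by at most $2^s$, and it is applied to each set at most once per pass. So the conditions are maintained.

Segments $r,r+1,r+2$ never occur in this order, in either direction of reading. We therefore advance at most twice per pass, and $r\le2p+1<L$ throughout the run. After the run, advance until $r=L$. Then $f_L(z)$ takes more than $2^{\lambda-1}$ values over $\mathcal F_L$, so both first bits occur. A satisfiable network and an unsatisfiable one thus receive the same answer, a contradiction.

Hence $ps>2^{\lambda-1}$, and (1) gives the stated bound. ∎

**Corollary 1.** *Consider weak satisfiability over any Cartesian subalgebra of either formalism, with $n\ge C$. The optimal memory for one chronological pass is $\Theta(mn^2)$ bits if $C\log n\le m\le2^{cn^2}$, and $2^{\Theta(n^2)}$ bits for all larger $m$.*

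*Proof.* The lower bounds follow from Theorem 1, with unconstrained instants added when $m>2^{cn^2}$. Storing the input takes $O(mn^2)$ bits. Alternatively, it suffices to store the set of scenarios of the current slice that extend compatibly to all earlier slices. This takes $8^{n(n-1)/2}$ bits. ∎

Note that extra passes do not give a short summary either. Suppose that deterministic scanners handle plain networks of all lengths, with $p$ and $s$ depending only on $n$. Taking $m=\lfloor2^{cn^2}\rfloor$, either $Cp\log n>m$ or the second part of Theorem 1 applies. In both cases $ps=2^{\Omega(n^2)}$.

## 5 Topological Sequences on a Tree

We now fix the length and restrict the constraint graph. A *caterpillar* is a tree consisting of a path and of leaves attached to it. The reduction relies on the fact that filters add no edge to the graph of a system. An ordered pair consisting of a source and a sink acts as two heads moving together, one reading a clause and the other reading a truth assignment.

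**Theorem 2.** *Fix $m\ge301$. In $\mathrm{TRCC}_8^{\mathrm n}$ and in $\mathrm{TRCC}_8^{\mathrm d}$, satisfiability and weak satisfiability are NP-complete for extended networks with $m$ instants whose constraint graph is a caterpillar of maximum degree $4$.*

*Proof.* Membership in NP follows from Lemma 1. For hardness, take a 3-CNF formula on $y_1,\dots,y_\nu$, with three distinct variables in each clause. We build a $2$-register system with seven stages.

*The nodes.* The sinks form a path $v_0,\dots,v_{2\nu-1}$. The edge $\{v_{2a-2},v_{2a-1}\}$ is the *variable edge* of $y_a$. Orienting it towards $v_{2a-1}$ means that $y_a$ is true, and the other orientation means that it is false.

Let $N=4\nu-2$, and consider the walk from $v_0$ to $v_{2\nu-1}$ and back. Its position after $j$ steps is $\pi(j)=\min(j,N-j)$, which has the parity of $j$. Step $j$ goes from $\pi(j)$ to $\pi(j+1)$.

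For each clause $\gamma$, we *mark* three steps. For a literal $\neg y_a$ we mark the outward crossing of the edge of $y_a$, and for a literal $y_a$ we mark the return crossing. Given an assignment, call a step *open* for $\gamma$ if it is unmarked or follows the orientation of its edge. Then $\gamma$ is false exactly when all steps are open for it.

Step $j$ of $\gamma$ has the *letter* $\star$ if it is marked, and the letter $(j\bmod2,\ \pi(j+1)-\pi(j))$ otherwise. There are five letters. Variable edges are disjoint, so consecutive steps always have different letters.

Each clause has sources $u^\gamma_0,\dots,u^\gamma_N$. Arrange all sources in one path, clause after clause, and let $u^*$ be its first node.

*The stages.*

- At stage $1$, all edges of the source path are arcs directed towards $u^*$, and there is an arc $u^*\to v_0$.
- Stages $2$ to $6$ correspond to the five letters. The stage of a letter has the arc $u^\gamma_{j+1}\to u^\gamma_j$ whenever step $j$ of $\gamma$ has that letter. The stage of $(\varepsilon,\delta)$ also has the arcs $v_b\to v_{b+\delta}$ for all $b\equiv\varepsilon\pmod2$ such that both nodes exist. At the stage of $\star$, the variable edges are choice pairs.
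- At stage $7$, all edges of the source path are arcs directed away from $u^*$, and $\{u^*,v_0\}$ is forbidden.

*The filters.* Let $\Phi_1$ consist of the pairs $(u^\gamma_0,v_0)$, and $\Phi_6$ of the pairs $(u^\gamma_N,v_0)$. Each is a single register. The four other filters all equal
$$\Phi=\{(u^\gamma_j,v_b): j\equiv b \!\!\pmod 2\},$$
which is the union of two registers, one for each parity.

*A solution gives a satisfying assignment.* Read an assignment from the choice pairs. The orders $<_2,\dots,<_6$ have a common intersection $\Theta$ with $\Phi$. By stage $1$ and the filter $\Phi_1$, it contains every $(u^\gamma_0,v_0)$.

Suppose that $(u^\gamma_j,v_{\pi(j)})\in\Theta$ and that step $j$ is open for $\gamma$. At the stage of its letter,
$$u^\gamma_{j+1}<u^\gamma_j<v_{\pi(j)}<v_{\pi(j+1)},$$
so $(u^\gamma_{j+1},v_{\pi(j+1)})\in\Theta$. If $\gamma$ were false, we would reach $(u^\gamma_N,v_0)\in\Theta$. The filter $\Phi_6$ would then give $u^*<_7u^\gamma_N<_7v_0$, which is forbidden.

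*A satisfying assignment gives a $2$-tame solution.* Turn the choice pairs into arcs according to the assignment. Let $\Theta$ consist of the pairs $(u^\gamma_j,v_{\pi(j)})$ such that steps $0,\dots,j-1$ are open for $\gamma$. At stages $1$ and $7$, take the transitive closure of the arcs. At the other stages, take the transitive closure of the arcs together with $\Theta$. These are strict orders satisfying the constraints of the stages. None has a pair from a sink to a source, so both conditions of $2$-tameness hold.

We check that each of $<_2,\dots,<_6$ meets $\Phi$ exactly in $\Theta$. The arcs of such a stage form a matching. A path from a source to a sink therefore has at most one source arc, then a pair $(u^\gamma_j,v_{\pi(j)})$ of $\Theta$, then at most one sink arc. By parity, its ends form a pair of $\Phi$ only if it uses both arcs or neither. If it uses neither, that pair is in $\Theta$.

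If it uses both, then step $j$ of $\gamma$ has the letter of the stage. The only sink arc of that stage incident to $v_{\pi(j)}$ lies on the edge crossed by step $j$. Since the path follows this arc, the step is open. The ends of the path are then $(u^\gamma_{j+1},v_{\pi(j+1)})$, which is in $\Theta$.

Finally, both $<_1$ and $<_2$ contain all of $\Phi_1$. Since no clause is false, $<_6$ contains no pair of $\Phi_6$, and neither does $<_7$. All filters are respected.

*The network.* Lemma 3 with $k=h=2$ replaces each of the six gaps by ten cuts, giving $61$ stages. Lemma 2 then gives a network with $301$ instants, which we extend by unconstrained instants. It is built in polynomial time and is satisfiable exactly when the formula is.

The graph of the system consists of the source path and the sink path, joined at their ends $u^*$ and $v_0$. It is thus a path, and the constraint graph is a caterpillar of maximum degree $4$. ∎

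Note that this also limits changes of representation. Constraint satisfaction over an $\omega$-categorical structure with finitely many relations is polynomial on instances of bounded treewidth [2, Corollary 1]. Hence, unless $\mathrm P=\mathrm{NP}$, no such structure captures the satisfiability of extended networks of a fixed length $m\ge301$.

## 6 Conclusion

We have shown that basic relations within triples of regions can force other, unconstrained pairs to keep their relation over time.

This first gave the optimal memory for deciding weak satisfiability in one chronological pass, over every Cartesian subalgebra of both formalisms. It is $\Theta(mn^2)$ bits for lengths between $C\log n$ and $2^{cn^2}$, and $2^{\Theta(n^2)}$ bits beyond. On the tractable subalgebras of [3], storing the whole sequence is therefore optimal in the first range, up to a constant factor. We then showed that the treewidth results for static networks do not extend to sequences unless $\mathrm P=\mathrm{NP}$, even at fixed length and on trees.

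Our constructions use NTPP at consecutive instants and reverse inclusions. They therefore do not cover the tractable subclasses of $\mathrm{TRCC}_8^{\mathrm n}$ in [3], which omit NTPP at every other instant, or the constant-size regions of [4, 5]. The memory needed in those settings remains to be determined. So do the exact dependence on the number of passes, and the smallest length at which trees become hard, since we have not optimized the constant $301$.
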